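\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\def\cA{\mathcal{A}}
\def\d{\mathrm{d}}
\def\Var{\operatorname{Var}}
\def\diam{\operatorname{diam}}

\begin{document}

\title{Linear relaxation time of grand canonical samplers for attractive gases, almost up to condensation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast samplers that insert and delete one particle at a time relax to the grand canonical ensemble. The pair potential has a non-integrable repulsive core and an attractive tail with integrable power decay, as the Lennard-Jones potential does. Under an explicit condition on the weights of droplets, we prove that the Metropolis algorithm and the time-continuous discontinuous Hamilton Monte Carlo (DHMC) both have relaxation time of exact order $V$ in a large box of volume $V$. For the DHMC we assume that the Hamiltonian flow is well defined. At every temperature, the condition holds beyond the Procacci--Yuhjtman radius of the Mayer series. For the Lennard-Jones fluid at large inverse temperature $\beta$, it holds for all activities $z\le(1-e^{-\beta/4})z_*$. Here $z_*$ is the activity of condensation, in the sense that the density rises by an exponentially large factor across an exponentially narrow window around $z_*$. The proof shows that, for every $z<z_*$, deleting whole droplets is at most a constant factor faster than deleting single particles.
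\end{abstract}

\section{Introduction}

The grand canonical ensemble describes particles that are exchanged with a reservoir. It is the usual tool for computing equations of state and adsorption isotherms \cite{FS}. The traditional sampler proposes to insert or delete one particle and applies the Metropolis rule, and it has been used for the Lennard-Jones fluid for fifty years \cite{Adams}. Li, Luo and Luo \cite{LLL} extended the discontinuous Hamilton Monte Carlo (DHMC) of \cite{NDL} to this setting by giving the particle number a momentum. They proved detailed balance and tested the method on the Lennard-Jones fluid. Langevin versions with the same invariant measure were given in \cite{LLiuL}. These works do not say how many iterations are needed in a large box, or for which chemical potentials the samplers remain efficient.

For repulsive potentials much is known. The continuum birth--death dynamics has a volume-independent spectral gap at small activity \cite{BCC,KL,BCDP}, and the range of activities has recently been enlarged \cite{KVZ,GJM}. A special class of potentials, defined by a positive-definiteness condition, was treated in \cite{KKO}. For stable potentials of finite range, the partition function can be approximated in quasipolynomial time in zero-free regions \cite{JMR}. These include the disc of Procacci and Yuhjtman \cite{PY}, in which the Mayer series converges. None of these results on dynamics or algorithms covers the Lennard-Jones potential.

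With attraction there is a natural target, which is the whole gas phase. For finite-range potentials, under assumptions on the ground states, Jansen \cite{Jansen} showed that at low temperature the density rises steeply when $\log z=-\beta B+O(\log\beta)$. Here $z$ is the activity and $B$ is the stability constant. The Procacci--Yuhjtman radius has the same exponential order. Bounds of this type use only the ground state energy and ignore the entropy of the condensed phase, so they do not determine the activity of condensation within a constant factor.

In this paper, we prove that both samplers have relaxation time of order $V$ whenever an explicit droplet series is small enough (Theorem \ref{thm:main}). For the Lennard-Jones fluid at low temperature, this covers the gas phase up to a relative error in $z$ that is exponentially small in $\beta$ (Corollary \ref{cor:LJ}). No information on crystal structure or surface tension is needed. We do not prove that condensation is a true phase transition, and we say nothing about the dynamics above it.

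The proof splits the potential into its repulsive and attractive parts, and replaces the attraction by random bonds, as in \cite{Hill,ES}. The connected components, which we call droplets, repel each other. A dynamics that creates and deletes whole droplets is then easy to control, in the manner of \cite{FFG}. The difficulty is to return to single particles. Near condensation the weight of a droplet with $n$ particles decays only like $e^{-\delta n}$ with $\delta$ tiny, while each broken bond may cost a factor exponential in $\beta$. A comparison along paths, such as the one for lattice polymers in \cite{CGG}, loses a factor exponential in $n$. Instead, we remove one bounded piece that has few outgoing bonds, found by the region growing argument of \cite{LR}. What remains of the droplet consists of droplets again. This bounds the droplet Dirichlet form by the single-particle form plus a small multiple of itself (Theorem \ref{thm:compare}).

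The paper is organized as follows. Section \ref{sec:review} recalls the two samplers, and Section \ref{sec:results} states the results. Section \ref{sec:droplets} compares droplet moves with single-particle moves. Section \ref{sec:samplers} applies the comparison to the samplers. Section \ref{sec:range} determines the range of activities and treats the Lennard-Jones fluid. Two geometric lemmas are proved in the appendix.

\section{A Brief Review of the Two Samplers}\label{sec:review}

We write $\phi=\phi^+-\phi^-$ for the positive and negative parts of the pair potential.

\begin{assumption}\label{ass}
The potential $\phi:\R^d\to(-\infty,+\infty]$ is even and measurable, and there are $r_0,C_0,\eta>0$ such that
\[
\lim_{v\to0}|v|^d\phi(v)=+\infty,\qquad \phi(v)\le0\ \text{ for }|v|>r_0,\qquad \phi^-(v)\le C_0(1+|v|)^{-d-2\eta}.
\]
\end{assumption}

This assumption is in force throughout. The box $\Omega$ has side $L\ge1$ and volume $V=L^d$. It is either a cube with walls or a periodic box. In the periodic case, $x-y$ always means the difference to the nearest image.

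A configuration is a finite set $X\subset\Omega$. The measure $\d X$ equals $\d x_1\cdots\d x_N/N!$ on configurations with $N=|X|$ points. Let $U(X)$, $U^+(X)$, $U^-(X)$ be the sums of $\phi$, $\phi^+$, $\phi^-$ over the pairs in $X$. For disjoint sets $X,Y$ and a kernel $a$, put $a(X,Y)=\sum_{x\in X,\,y\in Y}a(x-y)$. We write $U(X,Y)=\phi(X,Y)$ and $U^\pm(X,Y)=\phi^\pm(X,Y)$. With $z=e^{\beta\mu}$, the grand canonical ensemble is
\begin{equation}
\pi(\d X)=\Xi^{-1}u(X)\,\d X,\qquad u(X)=z^{|X|}e^{-\beta U(X)}.
\end{equation}
The potential is stable, that is, $U(X)\ge-B|X|$ for some $B$ (see Remark \ref{rmk:stable}). For $S\subset X$ we write $\nabla_SF(X)=F(X)-F(X\setminus S)$.

A reversible kernel $P$ has Dirichlet form $\cE_P(F)=\langle F,(I-P)F\rangle$ and relaxation time $t_{\rm rel}(P)=\sup_F\Var(F)/\cE_P(F)$.

\paragraph{The Metropolis algorithm.}
With probability $1/2$, a uniform point $y$ is proposed for insertion. It is accepted with probability
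\begin{equation}\label{eq:acc}
\min\{1,e^{-\beta\,\delta\mathcal H}\},\qquad \delta\mathcal H=U(y,X)+\frac1\beta\log\frac{|X|+1}{zV}.
\end{equation}
Otherwise a uniformly chosen particle, if there is one, is proposed for deletion, and the barrier is minus that of the reverse insertion. The Dirichlet form is
\begin{equation}\label{eq:EM}
\cE_{\rm Met}(F)=\frac12\,\E\sum_{y\in X}\min\Big\{\frac1{|X|},\frac{e^{\beta U(y,X\setminus y)}}{zV}\Big\}(\nabla_yF)^2 .
\end{equation}

\paragraph{The ideal DHMC \cite{LLL}.}
The state is $(X,s)$ with $s\in[0,1)$, and $n=|X|+s$ is a continuous version of the particle number. Each iteration draws Maxwellian momenta $p$, a momentum $p_n$ with density proportional to $e^{-\beta|p_n|/m_n}$, and a time $T$ uniform on $[T_{\min},T_{\max}]$, where $0\le T_{\min}<T_{\max}$. For time $T$, the particles follow the Hamiltonian flow and $n$ moves with velocity $\operatorname{sign}(p_n)/m_n$.

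When $n$ reaches an integer from below, a uniform point with a Maxwellian momentum is proposed. When it does so from above, a uniformly chosen particle is proposed for deletion. If $|p_n|/m_n\ge\delta\mathcal H$, the proposal is accepted and $|p_n|/m_n$ is decreased by $\delta\mathcal H$. Otherwise $p_n$ changes sign. At $n=0$ it always changes sign.

Whenever we discuss the DHMC, we assume that the flow at fixed $N$, with elastic reflection at walls and hard cores, is defined almost everywhere, is reversible, and preserves the canonical measure. By Lemma 3.1, Theorem 3.1 and Section 5.1 of \cite{LLL}, the trajectory process then preserves the joint law of $(X,s,p,p_n)$, and one iteration is reversible for $\pi(\d X)\,\d s$.

\section{Relaxation in the Gas Phase}\label{sec:results}

\subsection{Droplets and their weights}

Let $f=e^{\beta\phi^-}-1$. For a graph $G$ on $X$, whose edges we call bonds, define
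\begin{equation}
W(X,G)=z^{|X|}e^{-\beta U^+(X)}\prod_{\{x,y\}\in G}f(x-y),\qquad\text{so that}\quad \sum_GW(X,G)=u(X).
\end{equation}
A \emph{droplet} is the vertex set of a connected component of $G$. The weight of a nonempty set $D$ is $w_z(D)=\sum_{G\text{ connected}}W(D,G)$, and we write $w=w_z$. In the whole space $\R^d$, set
\begin{equation}
Z_n=\frac1{n!}\int w_1(\{0,x_2,\dots,x_n\})\,\d x_2\cdots\d x_n,\qquad
\rho(z)=\sum_{n\ge1}nZ_nz^n,\qquad \chi(z)=\sum_{n\ge1}n^2Z_nz^n .
\end{equation}
Let $z_*=z_*(\beta)$ be the radius of convergence of these series. Similar droplet series, with connectivity defined by distance, appear in \cite{Jansen,JK}. Finally, put
\[
C_\pm=\int_{\R^d}\big(1-e^{-\beta\phi^\pm(v)}\big)\,\d v,\qquad g=\int_{v_1>r_0}f(v)\,\d v .
\]

\subsection{The main results}

\begin{theorem}\label{thm:main}
Let $\phi$ satisfy Assumption \ref{ass}, let $\beta,z>0$, and suppose that
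\begin{equation}\label{eq:cond}
z<z_*\qquad\text{and}\qquad C_+\chi(z)<1 .
\end{equation}
Let $P$ be the Metropolis algorithm, or the ideal DHMC under the assumption on the flow in Section \ref{sec:review}. There are $C$ and $L_0$ such that, for $L\ge L_0$ and both boundary conditions,
\[
V/C\le t_{\rm rel}(P)\le CV .
\]
Started from the empty box (with $s$ uniform for the DHMC), the lazy chain $(I+P)/2$ is within $\varepsilon\in(0,1)$ of equilibrium in total variation after $CV(V+\log(1/\varepsilon))$ iterations. The constants depend on $\phi,\beta,z$, and for the DHMC also on $m_n,T_{\min},T_{\max}$.
\end{theorem}

The next result says how large the region \eqref{eq:cond} is, and shows that the gas stops being very dilute at $z_*$.

\begin{theorem}\label{thm:range}
Let $\phi$ satisfy Assumption \ref{ass}, and put $\hat C=C_++C_-$.
\begin{enumerate}[(a)]
\item For every $\beta>0$, condition \eqref{eq:cond} holds if $ze^{\beta B}\hat C<e^{-C_-/\hat C}$.
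\item If $g>0$, then \eqref{eq:cond} holds for $z\le z_*e^{-\delta}$ whenever $\delta^3>2C_+/g$.
\item Suppose $g>0$. There are $c,K>0$, depending only on $\phi$, such that for $\beta\ge1$ and $0<\delta\le1$, in cubes with walls,
\[
\frac{\E N}V\le\frac1{g\delta^2}\quad\text{if }z\le z_*e^{-\delta},\qquad\quad
\liminf_{L\to\infty}\frac{\E N}V\ge c\Big(\frac\delta\beta\Big)^K-\frac1{g\delta^2}\quad\text{if }z\ge z_*e^{\delta}.
\]
\end{enumerate}
\end{theorem}

The Procacci--Yuhjtman disc is $|z|e^{\beta B}\hat C<e^{-1}$, so the range in (a) is strictly larger. For repulsive potentials, (a) is the classical condition $zC_+<1$.

\begin{corollary}\label{cor:LJ}
Let $d=3$ and $\phi(v)=4(|v|^{-12}-|v|^{-6})$. There are $\gamma,\beta_0>0$ such that the following holds for $\beta\ge\beta_0$.
\begin{enumerate}[(a)]
\item The conclusions of Theorem \ref{thm:main} hold for every $z\le(1-e^{-\beta/4})z_*$.
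\item In all sufficiently large cubes with walls, the mean density is at most $e^{-3\beta/4}$ at any given $z\le(1-e^{-\gamma\beta})z_*$, and at least $e^{-\beta/4}$ at any given $z\ge(1+e^{-\gamma\beta})z_*$.
\end{enumerate}
\end{corollary}

\begin{remark}
The upper bound on $t_{\rm rel}$ persists if the Metropolis step is mixed, in fixed proportions, with any $\pi$-reversible move. Examples are particle displacements and Metropolis-corrected leapfrog trajectories. The uncorrected random batch scheme of \cite{LLL} is not covered, since it does not preserve $\pi$ exactly. The constant $C$ given by the proof is far too large for practical use, and we do not claim that the bound for the empty start is optimal.
\end{remark}

\section{From Droplets to Single Particles}\label{sec:droplets}

From now on, $(X,G)$ has law $\Xi^{-1}W(X,G)\,\d X$, so that $X\sim\pi$. Let $\omega$ be the set of its droplets, and let $D_x$ be the droplet containing $x$. For bounded $F$ we compare the two forms
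\begin{align}
\cD(F)&=\E\sum_{D\in\omega}|D|\,(\nabla_DF)^2=\E\sum_{x\in X}(\nabla_{D_x}F)^2,\notag\\
\cE(F)&=\E\sum_{y\in X}\min\{1,e^{\beta U(y,X\setminus y)}\}(\nabla_yF)^2\notag\\
&=\frac1\Xi\iint\min\{u(Y\cup y),zu(Y)\}\big(F(Y\cup y)-F(Y)\big)^2\,\d y\,\d Y.\label{eq:E}
\end{align}
The finite-volume analogues of $\rho$ and $\chi$ are
\[
\rho_\Omega(z)=\sup_{x}\int w_z(x\cup Y)\,\d Y,\qquad \chi_\Omega(z)=\sup_x\int(|Y|+1)\,w_z(x\cup Y)\,\d Y,
\]
where $x\in\Omega$ and $Y\subset\Omega$. In a cube with walls, $\rho_\Omega\le\rho$ and $\chi_\Omega\le\chi$.

\subsection{The gas of droplets}

The weight of $\omega=\{D_1,\dots,D_j\}$ is $\prod_iw(D_i)\prod_{i<i'}e^{-\beta U^+(D_i,D_{i'})}$. Hence, for $\Phi\ge0$,
\begin{equation}\label{eq:gnz}
\E\sum_{D\in\omega}\Phi(D,\omega\setminus\{D\})=\int w(D)\,\E\big[e^{-\beta U^+(D,X)}\Phi(D,\omega)\big]\,\d D .
\end{equation}
Iterating this and dropping the repulsion gives
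\begin{equation}\label{eq:remove}
\E\sum_{\cA\subset\omega}\Phi(\cA,\omega\setminus\cA)\le\sum_{j\ge0}\frac1{j!}\int\E\,\Phi(\{D_1,\dots,D_j\},\omega)\prod_{i=1}^jw(D_i)\,\d D_i .
\end{equation}
We also have $\E N\le V\rho_\Omega$ and $\log\Xi\le\int w(D)\,\d D\le V\rho_\Omega$. For a kernel $a\ge0$ and a finite set $Q$,
\begin{equation}\label{eq:attach}
\int a(Q,D)\,w(D)\,\d D\le|Q|\,\|a\|_1\,\rho_\Omega(z),
\end{equation}
where $\|a\|_1$ is the norm in $L^1(\R^d)$.

\begin{lemma}\label{lmm:gas}
If $\kappa:=1-C_+\chi_\Omega(z)>0$, then $\kappa\Var(F)\le\cD(F)$ for bounded $F$, and $\Var(N)\ge\kappa zV/2$.
\end{lemma}

\begin{proof}
Let each droplet die at rate $1$, and let $D$ be born at rate $w(D)e^{-\beta U^+(D,X)}\d D$. The total birth rate is bounded. By \eqref{eq:gnz} this process is reversible, with Dirichlet form $\E\sum_{D\in\omega}(\Phi(\omega)-\Phi(\omega\setminus\{D\}))^2$.

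Couple two copies so that common droplets die together and births agree as often as possible. Let $\Delta$ be the number of particles in droplets that belong to only one copy. Deaths decrease $\Delta$ at mean rate $\Delta$. Births increase it at mean rate at most
\[
\sum_x\int|D|\,w(D)\sum_{y\in D}\big(1-e^{-\beta\phi^+(x-y)}\big)\,\d D\le C_+\chi_\Omega\,\Delta,
\]
where $x$ runs over those $\Delta$ particles. Thus $\E\Delta_t\le e^{-\kappa t}\Delta_0$. Since $\E N^2<\infty$ by \eqref{eq:remove}, the semigroup applied to any bounded function converges to its mean in $L^2$ as $O(e^{-\kappa t})$. By the spectral theorem the gap is at least $\kappa$, which gives the first claim.

The second claim is a bound of Ginibre's type \cite{Ginibre}. Let $b(y)=ze^{-\beta U^+(y,X)}$, and let $\Psi$ be the number of one-point droplets minus $\int b(y)\,\d y$. Equation \eqref{eq:gnz} gives $\E\Psi=0$ and
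\[
\E[\Psi\Phi]=\E\int b(y)\big(\Phi(\omega\cup\{\{y\}\})-\Phi(\omega)\big)\,\d y .
\]
Put $I=\E\int b(y)\,\d y$, so that $I\ge zV-zC_+\E N\ge\kappa zV$. Taking $\Phi=N$ gives $\E[\Psi N]=I$. Taking $\Phi=\Psi$ gives $\E\Psi^2\le(1+zC_+)I\le2I$, because $z\le\chi_\Omega$. The Cauchy--Schwarz inequality yields $\Var(N)\ge I/2$.
\end{proof}

\subsection{Cutting a piece from a configuration}

We measure the crowding near a point $v$ by
\[
\nu_X(v)=\sum_{y\in X}h(v-y),\qquad h(v)=(1+|v|)^{-d-\eta}.
\]
Note that $U^-(y,X\setminus y)\le C_0\nu_X(y)$. The first lemma is a local form of superstability \cite{Ruelle}.

\begin{lemma}\label{lmm:hot}
There is $C_1\ge1$, depending only on $\phi$, with the following property. For $M\ge C_1$, call $y\in X$ \emph{hot} if
\[
U^+(y,X\setminus y)\ge2U^-(y,X\setminus y)+M/C_1 .
\]
If $\nu_X(v)>M$, then the hot points contribute at least half of $\nu_X(v)$. If $|X|\ge MV$, then at least half of the points of $X$ are hot.
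\end{lemma}

\begin{remark}\label{rmk:stable}
Take $M=C_1$. Every nonempty $X$ has a point with $\nu_X(y)\le C_1$ or a hot point. In both cases $U(y,X\setminus y)\ge-C_0C_1$, and stability follows by induction.
\end{remark}

For $Q\subset X$, put $X'=X\setminus Q$. Let $G_Q$ and $G'$ be the restrictions of $G$ to $Q$ and $X'$, and let $H$ be the set of bonds between $Q$ and $X'$. For a kernel $a\ge0$, let $P_a$ be the law of the random set that contains each pair $(y,y')\in Q\times X'$ independently with probability $1-e^{-a(y-y')}$.

The following lemma is the key to the comparison. It says that a piece can always be cut off at a very small price.

\begin{lemma}\label{lmm:cut}
Let $0<\delta\le1$ and $M\ge C_1$. There are numbers
\[
1\le\ell\le\big(2M(1+\beta)/\delta\big)^{K_0},\qquad A\le C_2\ell^d,
\]
where $K_0,C_2$ depend only on $\phi$, and a kernel $k\ge0$ with $\|k\|_1\le A$, such that the following holds. For each $(X,G)$ and $x\in X$, one can choose a random nonempty set $Q\subset X$, with $G_Q$ connected, such that
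\begin{equation}\label{eq:key}
2^{|H|}\,W(X,G)\le W(X',G')\,W(Q,G_Q)\,\lambda^{|Q|}\,P_a(H).
\end{equation}
The piece $Q$ is of one of two kinds.
\begin{enumerate}[(a)]
\item \emph{Regular.} Here $x\in Q$, $\diam Q\le2\ell$, and $\nu_X\le M$ on $Q$. In \eqref{eq:key}, $\lambda=e^{2\delta}$ and $a=\delta h/M$.
\item \emph{Hot.} Here $Q=\{y\}$ with $y$ hot. In \eqref{eq:key}, $\lambda=e^{-\beta M/C_1}$ and $a=2\beta\phi^-$. The probability $q(x,y)$ that $x$ chooses this piece satisfies $q(x,y)\le k(x-y)$ and $\sum_{x\in X}q(x,y)\le A$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix \ref{app}. We will use two consequences of Lemma \ref{lmm:cut} repeatedly. First, given $(X,G)$, the expected number of points $x$ that choose a given piece $Q$ is at most $\alpha(Q)$, where
\[
\alpha(Q)=|Q|\ \text{ for regular pieces},\qquad \alpha(Q)=A\ \text{ for hot pieces}.
\]
Second, for distinct droplets $D_1,\dots,D_j$ of $(X',G')$, independence gives
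\begin{equation}\label{eq:touch}
P_a(H\text{ touches each of }D_1,\dots,D_j)\le\prod_{i=1}^ja(Q,D_i).
\end{equation}

\subsection{Comparison of the Dirichlet forms}

\begin{theorem}\label{thm:compare}
Suppose that $\rho_\Omega(ze^{4\delta})\le\bar\rho<\infty$ for some $0<\delta\le1$. Then $\cD(F)\le C\cE(F)$ for all bounded $F$, where $C$ depends only on $\phi,\beta,z,\delta,\bar\rho$.
\end{theorem}

\begin{proof}
Let $M\ge\max\{C_1,\|h\|_1\bar\rho\}$, to be fixed at the end. Let $Q$ be the piece chosen by $x$, and write
\[
\nabla_{D_x}F=\big[F(X)-F(X')\big]+\big[F(X')-F(X'\setminus D_x)\big]+\big[F(X'\setminus D_x)-F(X\setminus D_x)\big].
\]
Squaring, summing over $x$ and taking expectations, we obtain $\cD(F)\le3(T_1+T_2+T_3)$, with one term for each bracket. Since $G_Q$ is connected, either $Q\subset D_x$, or $Q=\{y\}$ is a hot piece outside $D_x$.

\medskip\noindent\textbf{Step 1}: We show that $T_1\le C\cE(F)$. A hot point has $U(y,X\setminus y)\ge0$, so the hot pieces contribute at most $A\cE(F)$.

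If $\nu_X(y)\le M$, at most $n_0=M(1+2\ell)^{d+\eta}$ points of $X$ lie within distance $2\ell$ of $y$. So a regular piece has at most $n_0$ points, and such a $y$ belongs to at most $2^{n_0}$ regular pieces. Deleting the points of $Q$ one by one, we see that the regular pieces contribute at most
\[
n_0^2\,2^{n_0}\,\E\sum_{y}\sum_S\big(\nabla_yF(X\setminus S)\big)^2 .
\]
Here $y\in X$, the set $S\subset X\setminus y$ lies in the ball of radius $2\ell$ around $y$, and $\nu_X\le M$ on $S\cup y$. With $Y=X\setminus S$, we have
\[
u(X)\le u(Y)\,(ze^{\beta C_0M})^{|S|},\qquad \min\{1,e^{\beta U(y,Y\setminus y)}\}\ge e^{-\beta C_0M}.
\]
Integrating over $S$ in the ball bounds the contribution by $C\cE(F)$.

\medskip\noindent\textbf{Step 2}: We show that $T_3\le A\bar\rho\,\cE(F)$. The third bracket vanishes if $Q\subset D_x$. Otherwise, write $X=Y\cup y\cup D$ with $D=D_x$ and $y$ hot. The total weight of the graphs in which $D$ is a droplet is
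\[
u(Y\cup y)\,w(D)\,e^{-\beta U^+(D,Y\cup y)} .
\]
This is at most $u(Y\cup y)w(D)$. It is also at most $zu(Y)w(D)$, because $U^+(y,Y\cup D)\ge U^-(y,Y)$. The squared bracket is $(F(Y\cup y)-F(Y))^2$, and $\sum_{x\in D}q(x,y)\le k(y,D)$. The claim follows from \eqref{eq:attach} and \eqref{eq:E}.

\medskip\noindent\textbf{Step 3}: We bound the part of $T_2$ in which $Q=\{y\}$ lies outside $D_x$. In this case $D_x$ is a droplet of $(X',G')$. Apply \eqref{eq:key}, sum over $H$, use $q(x,y)\le k(x-y)$, and integrate over $y$. This part is at most $Aze^{-\beta M/C_1}\cD(F)$.

\medskip\noindent\textbf{Step 4}: We bound the part of $T_2$ in which $Q\subset D_x$. Now $D_x\setminus Q$ is the union of those droplets of $(X',G')$ that $H$ touches, and there are at most $|H|\le2^{|H|}$ of them. Deleting them one by one gives
\[
\big[F(X')-F(X'\setminus D_x)\big]^2\le2^{|H|}\sum_{D}\sum_{\cA}\big(\nabla_DF(X'\setminus\textstyle\bigcup\cA)\big)^2 .
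\]
Here $D$ runs over the touched droplets and $\cA$ over the sets of other touched droplets. The right-hand side depends on $x$ only through $Q$.

Fix the kind of the piece. Sum over $x$, apply \eqref{eq:key}, sum over the connected graphs $G_Q$, and sum over $H$ using \eqref{eq:touch}. After renaming $(X',G')$ as $(X,G)$, the contribution is at most
\[
\int\alpha(Q)w(Q)\lambda^{|Q|}\;\E\sum_{D\in\omega}\sum_{\cA\subset\omega\setminus\{D\}}a(Q,D)\prod_{D'\in\cA}a(Q,D')\,\big(\nabla_DF(X\setminus{\textstyle\bigcup}\cA)\big)^2\,\d Q .
\]
By \eqref{eq:remove} and \eqref{eq:attach}, the expectation is at most
\[
e^{|Q|\|a\|_1\bar\rho}\;\E\sum_{D\in\omega}a(Q,D)(\nabla_DF)^2 .
\]
We now integrate over $Q$. Each term of $a(Q,D)$ involves one point of $D$ and one point $y$ of $Q$. The contribution is therefore at most
\begin{equation}\label{eq:theta}
\cD(F)\,\|a\|_1\sup_y\int\alpha(Q)\,w(Q)\,\lambda^{|Q|}e^{|Q|\|a\|_1\bar\rho}\,\d Y,\qquad Q=y\cup Y,
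\end{equation}
where only $Y=\emptyset$ is allowed for hot pieces.

For regular pieces, $\|a\|_1\bar\rho\le\delta$ and $|Q|\le e^{\delta|Q|}/\delta$. The integral is then at most $\rho_\Omega(ze^{4\delta})/\delta$, and \eqref{eq:theta} is at most $\cD(F)\|h\|_1\bar\rho/M$. For hot pieces, put $b_0=2\beta\|\phi^-\|_1$. Then \eqref{eq:theta} is at most $\cD(F)\,b_0e^{b_0\bar\rho}Aze^{-\beta M/C_1}$.

\medskip\noindent\textbf{Step 5}: Altogether, $\cD(F)\le C\cE(F)+3\theta\cD(F)$ with
\[
\theta=\frac{\|h\|_1\bar\rho}M+Aze^{-\beta M/C_1}\big(1+b_0e^{b_0\bar\rho}\big).
\]
Since $A$ grows polynomially in $M$, we can fix $M$ so that $3\theta\le1/2$. As $\cD(F)\le4\|F\|_\infty^2\E N<\infty$, the theorem follows.
\end{proof}

\subsection{Periodic boxes}

In a periodic box, droplets can wind around the box, so $\rho_\Omega$ needs a separate bound. Let $Z_n^L$ be the periodic analogue of $Z_n$. By translation invariance, $\rho_\Omega=\sum_nnZ_n^Lz^n$ and $\chi_\Omega=\sum_nn^2Z_n^Lz^n$. For each $n$,
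\begin{equation}\label{eq:conv}
Z_n^L\to Z_n\qquad\text{as }L\to\infty .
\end{equation}
Indeed, for each connected graph, we can use the displacements along a spanning tree as variables. The integrand then converges pointwise, and it is bounded by a constant times the product of $f$ over the tree.

Let $\sigma_\ell(z)\le\rho(z)$ be the integral of $w_z(0\cup Y)$ over the sets $Y\subset\R^d$ with $\diam(0\cup Y)\le2\ell$.

\begin{lemma}\label{lmm:torus}
Let $\delta,M,\ell,A$ be as in Lemma \ref{lmm:cut}. Suppose that $r>0$ satisfies
\[
\sigma_\ell(ze^{3\delta})\le r/2,\qquad\|h\|_1r\le M,\qquad Az\exp\big(2\beta\|\phi^-\|_1r-\beta M/C_1\big)\le r/2 .
\]
Then $\rho_\Omega(z)\le r$ in every periodic box with $L>8\ell$. Consequently $\rho(z)\le r$.
\end{lemma}

\begin{proof}
Let $t_n=\sum_{j\le n}jZ_j^Lz^j$, so that $Vt_n=\int_{|X|\le n}|X|\,w(X)\,\d X$. In a connected $(X,G)$ with at most $n$ points, let every point choose a piece. Each droplet of $(X',G')$ is touched by $H$ and has fewer than $n$ points. Moreover, $W(X',G')$ is at most the product of the weights of its components. By \eqref{eq:key}, \eqref{eq:touch} and the computation in \eqref{eq:attach},
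\[
Vt_n\le\sum_{\text{both kinds}}\int\alpha(Q)\,w(Q)\,\lambda^{|Q|}e^{|Q|\|a\|_1t_{n-1}}\,\d Q .
\]
Regular pieces have diameter at most $2\ell$, so they have the same weight as in $\R^d$. If $t_{n-1}\le r$, each kind therefore contributes at most $Vr/2$. The first claim follows by induction from $t_0=0$, and the second from \eqref{eq:conv}.
\end{proof}

\section{Relaxation of the Two Samplers}\label{sec:samplers}

We now prove Theorem \ref{thm:main}. Choose $\delta\in(0,1]$ with $ze^{7\delta}<z_*$, and put $\bar\rho=2\rho(ze^{7\delta})$. Apply Lemma \ref{lmm:torus} at activity $ze^{4\delta}$, with $r=\bar\rho$ and $M$ large. This gives $\rho_\Omega(ze^{4\delta})\le\bar\rho$ in large periodic boxes. Together with \eqref{eq:conv}, it also gives $\chi_\Omega(z)\to\chi(z)$. In cubes with walls we have $\rho_\Omega\le\rho$ and $\chi_\Omega\le\chi$ directly.

By Lemma \ref{lmm:gas} and Theorem \ref{thm:compare}, there are $C_3,c>0$ such that, for $L\ge L_0$ and bounded $F$,
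\begin{equation}\label{eq:poincare}
\Var(F)\le C_3\,\cE(F),\qquad\Var(N)\ge cV .
\end{equation}
It is enough to consider bounded $F$ below, since $\cE_P$ is continuous on $L^2$.

\subsection{The Metropolis algorithm}

The forms $V\cE_{\rm Met}$ and $\cE$ are comparable on configurations with $O(V)$ particles. We must show that larger configurations do not matter. Let $n_1=\lceil\max\{C_1V,32zV,4C_3\}\rceil$, and put
\[
F_0=F-\E F,\qquad b_n=\E[F_0^2;\,|X|=n],\qquad b=\sum_{n\ge n_1}b_n .
\]
If $|X|=n\ge n_1$, Lemma \ref{lmm:hot} with $M=C_1$ gives at least $n/2$ hot points. Hence
\[
F_0(X)^2\le\frac4n\sum_{y\text{ hot}}\big(F_0(X\setminus y)^2+(\nabla_yF)^2\big).
\]
For hot $y$ we have $u(X)\le zu(X\setminus y)$, and the minimum in \eqref{eq:EM} equals $1/n$. Taking expectations and summing over $n\ge n_1$, we get
\begin{equation}\label{eq:tail}
b\le\sum_{n\ge n_1}\frac{4zV}nb_{n-1}+8\cE_{\rm Met}(F)\le\frac18\Var(F)+8\cE_{\rm Met}(F).
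\end{equation}

Let $\psi$ equal $1$ on $[0,n_1]$, vanish on $[2n_1,\infty)$, and be linear in between. Put $F_1=\psi(N)F_0$. Then $\nabla_yF_1=\psi(N-1)\nabla_yF+(\psi(N)-\psi(N-1))F_0$, so
\[
\cE(F_1)\le8n_1\cE_{\rm Met}(F)+4b/n_1 .
\]
By \eqref{eq:poincare},
\[
\Var(F)\le2\Var(F_1)+2b\le16C_3n_1\cE_{\rm Met}(F)+4b .
\]
Together with \eqref{eq:tail}, this proves
\begin{equation}\label{eq:met}
\Var(F)\le CV\,\cE_{\rm Met}(F).
\end{equation}

\subsection{The ideal DHMC}

Let $F=F(X,s)$, and let $(X_t,s_t)$ be the stationary trajectory. Define
\[
e_F(t)=\|F(X_t,s_t)-F(X_0,s_0)\|_2,\qquad e_*=\sup_{t\le m_n}e_F(t),
\]
so that $\cE_P(F)=\frac12\E\,e_F(T)^2$. Let $X_t^0$ denote the flow without insertions or deletions.

\medskip\noindent\textbf{Step 1}: We show that $e_*^2\le C\cE_P(F)$. By stationarity, $e_F$ is subadditive, and $e_F(t)\le e_F(t'+t)+e_F(t')$. For $t\le(T_{\max}-T_{\min})/2$, average over $t'$ in the lower half of $[T_{\min},T_{\max}]$. This gives $e_F(t)^2\le16\cE_P(F)$. Subadditivity extends the bound to $t\le m_n$, with a larger constant.

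\medskip\noindent\textbf{Step 2}: Let $\bar F(X)=\int_0^1F(X,s)\,\d s$. We show that $\|F-\bar F\|_2\le2e_*$. Let $0<s<s+\tau<1$ and $t=\tau m_n/2$. Consider the trajectory that starts from $(X,s)$ with $p_n>0$, and the one that starts from $(X,s+\tau)$ with $p_n<0$ and the same $p$. Neither meets an integer before time $t$, and both arrive at $(X_t^0,s+\tau/2)$. Each sign of $p_n$ has probability $1/2$, so
\[
\int_0^{1-\tau}\E\big(F(X,s)-F(X,s+\tau)\big)^2\,\d s\le4e_F(t)^2 .
\]
The integral of the left-hand side over $\tau\in(0,1)$ is $\|F-\bar F\|_2^2$, which proves the claim.

It follows that $e_{\bar F}(t)\le5e_*$ for $t\le m_n$. If $t\le m_n/2$, no integer is met with probability at least $1/2$, independently of $(X,p)$. Hence
\begin{equation}\label{eq:free}
\|\bar F(X_t^0)-\bar F(X_0)\|_2\le5\sqrt2\,e_*\qquad\text{for }t\le m_n/2 .
\end{equation}

\medskip\noindent\textbf{Step 3}: We bound $\cE_{\rm Met}(\bar F)$. Condition on $p_n>0$ and $s_0>1/2$, an event of probability $1/4$. Exactly one insertion is proposed before time $t=m_n/2$, at the time $m_n(1-s_0)$. Let $X^-$ and $X^+$ be the configurations just before and just after it.

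Given $s_0$, the phase point before the proposal has the equilibrium law. The variable $|p_n|/m_n$ is independent of it and exponential with rate $\beta$, so the acceptance probability is \eqref{eq:acc}. Therefore the mean of $(\bar F(X^+)-\bar F(X^-))^2$ is $2\cE_{\rm Met}(\bar F)$. On the event of acceptance, the law of the phase point after the insertion is dominated by the equilibrium law, by detailed balance for \eqref{eq:acc}. On this event we write
\[
\bar F(X^+)-\bar F(X^-)=\big[\bar F(X_t)-\bar F(X_0)\big]-\big[\bar F(X_t)-\bar F(X^+)\big]-\big[\bar F(X^-)-\bar F(X_0)\big].
\]
The first bracket has conditional $L^2$ norm at most $2e_{\bar F}(t)\le10e_*$. The other two are increments along the free flow, and \eqref{eq:free} bounds them. Thus $2\cE_{\rm Met}(\bar F)\le(25e_*)^2$. By \eqref{eq:met} and Steps 1 and 2,
\[
\Var(F)=\Var(\bar F)+\|F-\bar F\|_2^2\le CV\,\cE_P(F).
\]

\medskip\noindent\textbf{Step 4}: We finish the proof for both samplers. One iteration changes $N$ by at most $1$ for the Metropolis algorithm, and by at most $1+T_{\max}/m_n$ for the DHMC. So $\cE_P(N)\le C$, and \eqref{eq:poincare} gives $t_{\rm rel}\ge V/C$. The law of the empty start has a density of $L^2$ norm $\Xi^{1/2}\le e^{\bar\rho V/2}$. The lazy chain contracts mean-zero functions in $L^2$ by the factor $1-1/(2t_{\rm rel})$, which gives the bound in total variation. \qed

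\section{The Range of Activities and the Lennard-Jones Fluid}\label{sec:range}

\begin{proof}[Proof of Theorem \ref{thm:range}]
\textbf{Step 1}: We prove (a). If $C_-=0$, then $z_*=\infty$ and $\chi(z)=z$, and the claim is clear. Otherwise, note that $w_1(D)$ equals $e^{-\beta U(D)}$ times the probability that $D$ is connected by independent bonds of probabilities $1-e^{-\beta\phi^-}$. A union bound over spanning trees gives
\[
Z_n\le e^{\beta Bn}\,\frac{n^{n-2}}{n!}\,C_-^{n-1}.
\]
By assumption, $ze^{\beta B}C_-=\tau e^{-\tau}$ for some $\tau<C_-/\hat C<1$. Hence $z<z_*$. The identity $\sum_{n\ge1}n^n(\tau e^{-\tau})^n/n!=\tau/(1-\tau)$ gives
\[
C_+\chi(z)\le\frac{C_+}{C_-}\,\frac\tau{1-\tau}<1 .
\]

\medskip\noindent\textbf{Step 2}: We prove (b) by concatenation, as for lattice animals \cite{Klarner}. Order the points of a set by their first coordinates. For any $j\le n$, symmetry and translation invariance show that $Z_n$ is the integral of $w_1$ over the $n$-point sets whose $j$th point is the origin.

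Let $D$ have $n$ points with the last at the origin, and let $D'$ have $n'$ points with the first at the origin. For $v_1>r_0$ there is no repulsion between $D$ and $D'+v$. Joining them by the bond $\{0,v\}$, we find
\[
w_1\big(D\cup(D'+v)\big)\ge w_1(D)\,w_1(D')\,f(v).
\]
The map $(D,D',v)\mapsto D\cup(D'+v)$ is injective and preserves the measure, and the $n$th point of the image is the origin. Hence $Z_{n+n'}\ge gZ_nZ_{n'}$. By Fekete's lemma,
\begin{equation}\label{eq:fekete}
Z_nz_*^n\le1/g\qquad\text{for all }n .
\end{equation}
We have $\sum_ne^{-\delta n}\le1/\delta$ and $\sum_nne^{-\delta n}\le1/\delta^2$. Also
\[
\sum_nn^2e^{-\delta n}=\frac{\cosh(\delta/2)}{4\sinh^3(\delta/2)}\le\frac2{\delta^3},
\]
by the inequality $\cosh x\le(x^{-1}\sinh x)^3$. So for $z\le z_*e^{-\delta}$ we get $\chi(z)\le2/(g\delta^3)$, which proves (b). In cubes with walls we also get
\begin{equation}\label{eq:below}
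\frac{\E N}V\le\frac1{g\delta^2},\qquad\frac{\log\Xi}V\le\sum_nZ_nz^n\le\frac1{g\delta}.
\end{equation}

\medskip\noindent\textbf{Step 3}: We prove the lower bound in (c). Since $Z_1=1$ and $g$ increases with $\beta$, \eqref{eq:fekete} bounds $z_*$ uniformly in $\beta\ge1$. In Lemma \ref{lmm:torus}, take $z=z_*e^\delta$, $r=1$ and $M=C'/\delta$. Then $\ell$ and $A$ are at most polynomial in $C'\beta/\delta$. So the last two hypotheses of that lemma hold when $C'$ is large enough, depending only on $\phi$. Its conclusion fails, because $\rho(z_*e^\delta)=\infty$. Therefore
\[
\sigma_\ell(z_*e^{4\delta})>1/2 .
\]

Let $\Xi_L(z)$ be the partition function of the cube $[0,L]^d$. A set of diameter at most $2\ell$ that meets $[2\ell,4\ell]^d$ lies in $[0,6\ell]^d$. Using $w\le u$ and $|Q|\le e^{\delta|Q|}/\delta$, we obtain
\[
(2\ell)^d\sigma_\ell(z_*e^{4\delta})\le\delta^{-1}\big(\Xi_{6\ell}(z_*e^{5\delta})-1\big),\qquad\text{so}\qquad\Xi_{6\ell}(z_*e^{5\delta})\ge1+\delta .
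\]
Cubes separated by more than $r_0$ do not repel each other. Packing them into a large cube gives
\[
\liminf_{L\to\infty}L^{-d}\log\Xi_L(z_*e^{5\delta})\ge\frac{\log(1+\delta)}{(6\ell+r_0)^d}.
\]
Replacing $\delta$ by $\delta/5$, we conclude that the same lower limit at $z_*e^\delta$ is at least $2c(\delta/\beta)^K$ for some $c,K>0$. Finally, $\log\Xi_L$ is convex in $\log z$, with derivative $\E N$. For $z\ge z_*e^\delta$ this gives
\[
2\delta\,\E N\ge\log\Xi_L(z_*e^\delta)-\log\Xi_L(z_*e^{-\delta}),
\]
and (c) follows from \eqref{eq:below}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:LJ}]
Assumption \ref{ass} holds with $r_0=1$ and $\eta=3/2$, and $C_+$ is at most the volume of the unit ball. The potential has a nondegenerate minimum $-1$ at distance $2^{1/6}>r_0$. Hence $g\ge c\beta^{-1/2}e^\beta$ for large $\beta$. Part (a) follows from Theorem \ref{thm:range}(b) with $\delta=e^{-\beta/4}$. Part (b) follows from Theorem \ref{thm:range}(c) with $\delta=e^{-\gamma\beta}/2$, for any $0<\gamma<\min\{1/8,1/(4K)\}$.
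\end{proof}

\appendix

\section{Proofs of Lemmas \ref{lmm:hot} and \ref{lmm:cut}}\label{app}

Put $c_h=2^{d+\eta}$. A shift of length at most $1$ changes $h$, and hence $\nu_X$, by a factor at most $c_h$. One of $|v-\xi|$ and $|\xi-y|$ is at least $|v-y|/2$, so for both boundary conditions
\begin{equation}\label{eq:hh}
\int_\Omega h(v-\xi)\,h(\xi-y)\,\d\xi\le2c_h\|h\|_1\,h(v-y).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lmm:hot}]
By Assumption \ref{ass}, we can fix $\varsigma\le1/\sqrt d$ and $\Phi_0\ge1$ such that $\phi(v)\ge\Phi_0$ for $0<|v|\le\varsigma\sqrt d$ and
\[
\Phi_0(\varsigma/2)^d\ge16\,C_0c_h^3\|h\|_1 .
\]
Tile $\Omega$ by equal cubes of side between $\varsigma/2$ and $\varsigma$. Let $v_0\ge(\varsigma/2)^d$ be their volume, and let $E=M/C_1\ge1$.

Suppose that a tile contains $j$ points, one of which, $y$, is not hot. Then $(j-1)\Phi_0\le2C_0\nu_X(y)+E$. Hence the number of points in any tile that are not hot is at most
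\[
J(\xi):=2E+2C_0c_h\,\nu_X(\xi)/\Phi_0
\]
for every $\xi$ in that tile. Average over $\xi$ in each tile and use \eqref{eq:hh}. The points that are not hot contribute to $\nu_X(v)$ at most
\[
\frac{c_h}{v_0}\int_\Omega h(v-\xi)J(\xi)\,\d\xi\le\frac{2c_h\|h\|_1}{v_0}E+\frac14\nu_X(v).
\]
Their total number is at most
\[
\frac1{v_0}\int_\Omega J(\xi)\,\d\xi\le\frac{2EV}{v_0}+\frac14|X| .
\]
Take $C_1=8(\varsigma/2)^{-d}\max\{1,c_h\|h\|_1\}$. The two bounds are then at most $(M+\nu_X(v))/4$ and $(MV+|X|)/4$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:cut}]
Define
\[
R=\big\lceil(2\beta C_0M/\delta)^{1/\eta}\big\rceil,\qquad\Gamma=\max\{e,\,2\beta C_0e^{\beta C_0}M/\delta\},\qquad\epsilon=\frac\delta{\log\Gamma},\qquad n_R=M(1+R)^{d+\eta}.
\]
Let $j_0$ be the least positive integer such that
\begin{equation}\label{eq:j0}
(1+\epsilon/n_R)^{j_0}>M(1+j_0R)^{d+\eta},
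\end{equation}
and put $\ell=j_0R$. The numbers $R$, $1/\epsilon$ and $n_R$ are bounded by fixed powers of $2M(1+\beta)/\delta$. Hence so are $j_0$ and $\ell$.

For any $Q\subset X$, we have
\begin{equation}\label{eq:factor}
W(X,G)=W(X',G')\,W(Q,G_Q)\,e^{-\beta U^+(Q,X')}\prod_{(y,y')\in H}f(y-y').
\end{equation}
We will also use
\begin{equation}\label{eq:two}
2f\le e^{2\beta\phi^-}-1,\qquad\prod_{(y,y')\in H}\big(e^{a(y-y')}-1\big)=e^{a(Q,X')}P_a(H).
\end{equation}

\medskip\noindent\textbf{Case 1}: Every point $y\in X$ with $|y-x|\le\ell$ has $\nu_X(y)\le M$.

Call a bond short if its length is at most $R$. Let $Q_j$ be the set of points reached from $x$ by at most $j$ short bonds. For $j\le j_0$, this set lies within distance $\ell$ of $x$, so $|Q_j|\le M(1+\ell)^{d+\eta}$. By \eqref{eq:j0}, there is a first $j<j_0$ with
\[
|Q_{j+1}\setminus Q_j|\le\epsilon|Q_j|/n_R .
\]
We take $Q=Q_j$. It is connected, contains $x$, has diameter at most $2\ell$, and satisfies $\nu_X\le M$ on $Q$.

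Each short bond in $H$ ends in $Q_{j+1}\setminus Q_j$. Each point of that set has at most $n_R$ points within distance $R$. So $H$ contains at most $\epsilon|Q|$ short bonds.

Let $a=\delta h/M$. On long bonds, $2\beta\phi^-\le a$ by the choice of $R$, so $2f\le e^a-1$. On short bonds,
\[
2f\le2\beta C_0e^{\beta C_0}h\le\Gamma(e^a-1).
\]
Moreover, $a(Q,X')\le(\delta/M)\sum_{y\in Q}\nu_X(y)\le\delta|Q|$. By \eqref{eq:two},
\[
2^{|H|}\prod_{H}f\le\Gamma^{\epsilon|Q|}e^{a(Q,X')}P_a(H)\le e^{2\delta|Q|}P_a(H).
\]
With \eqref{eq:factor}, this proves \eqref{eq:key} for regular pieces.

\medskip\noindent\textbf{Case 2}: Some point of $X$ within distance $\ell$ of $x$ has $\nu_X>M$.

Among the points of $X$ within distance $\ell$ of $x$, let $v$ maximize $\nu_X$, with ties broken lexicographically. Choose a hot point $y$ with probability proportional to $h(v-y)$, and take $Q=\{y\}$. With $a=2\beta\phi^-$, equation \eqref{eq:two} and the definition of a hot point give
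\[
e^{-\beta U^+(y,X')}\,2^{|H|}\prod_Hf\le e^{-\beta U^+(y,X')+2\beta U^-(y,X')}P_a(H)\le e^{-\beta M/C_1}P_a(H).
\]
This proves \eqref{eq:key} for hot pieces.

It remains to bound $q$. Let $k(\xi)=2\big(1+(|\xi|-\ell)_+\big)^{-d-\eta}$, so that $\|k\|_1\le C\ell^d$. By Lemma \ref{lmm:hot}, and since $\nu_X(v)\ge\nu_X(x)\ge1$,
\[
q(x,y)\le\frac{2h(v-y)}{\nu_X(v)}\le\frac{k(x-y)}{\nu_X(x)}\le k(x-y).
\]
Use the tiling from the previous proof. If the tile of $x$ contains $j$ points, then $\nu_X(x)\ge j/c_h$. Also, $k(x-y)$ is at most $c_h$ times the average of $k(\cdot-y)$ over that tile. Summing over the tiles gives
\[
\sum_{x\in X}q(x,y)\le c_h^2(\varsigma/2)^{-d}\|k\|_1=:A .
\]
Since $\|k\|_1\le A\le C_2\ell^d$, the proof is complete.
\end{proof}

\end{document}
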